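# Feature Priming and Four-Wise Orthogonality: A Short Proof of the Sparse-Regret Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

When few features determine the labels, one wants online regret that is logarithmic in the dimension $d$. Warmuth and Amid (2023) asked what regret feature priming, a reweighted form of least squares, can guarantee. Xu, Fu, Zhang, and Tao (2026) showed that the univariate, Pearson, and multivariate priming rules can each incur clipped regret $\frac1{15}\min\{T,\sqrt d\}$ in $T$ rounds against a perfect one-sparse comparator. We give a short proof of their theorem. On suitable histories, the primed weight vector is a combination of coordinatewise products of three past inputs. A classical family of sign vectors makes the next input orthogonal to all of these products, so the prediction is exactly zero. One explicit sequence gives regret at least $\frac12\min\{T,\sqrt d\}$ for all three rules and all $T,d\ge1$.

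## 1 Introduction

Multiplicative updates learn a sparse linear target with regret logarithmic in the number of features (Kivinen and Warmuth, 1997). Minimum-norm least squares does not, for a simple reason. Its weight vector lies in the span of the past inputs, so it predicts zero on each new row of a Hadamard matrix. Feature priming (Warmuth and Amid, 2023) leaves this span by multiplying each feature by a data-dependent score, its *prime*, before fitting.

Xu et al. (2026) proved that priming still fails to achieve sparse-logarithmic regret. Their main theorem gives the lower bound $\frac1{15}\min\{T,\sqrt d\}$ for each of the three proposed primes. The proof expresses the weight on the target feature through the cost of interpolating without that feature, and bounds this cost for each rule. A clipping inequality then shows that one of two possible labels is predicted badly, and the labels are chosen recursively by simulating the learner.

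We show that the span argument for ordinary least squares applies to priming directly. The primed weight vector is a combination of past inputs, multiplied coordinatewise by the squared prime. On the histories we use, the prime is a multiple of a sum of past inputs. The weight vector is therefore *cubic* in the past inputs. It suffices to choose Hadamard rows so that each is orthogonal to every product of three others, and a standard construction from coding theory supplies about $\sqrt d$ such rows.

The proof consists of one calculation (Section 3) and one identity in characteristic two (Section 4). It never solves the second fit or estimates a weight. The labels simply alternate, and clipping plays no role. Section 5, which the main theorem does not need, applies the same argument to ridge, powered, and iterated priming.

## 2 Problem setup

We use the protocol of Xu et al. (2026). Inputs satisfy $x_t\in[-1,1]^d$ and labels are $y_t=x_{t,1}$, so the comparator $e_1$ has zero loss. At round $t$, let $X$ be the matrix whose rows are the past inputs, and let $y$ be the vector of past labels. The learner computes a prime $p\in\mathbb R^d$ from $(X,y)$ and predicts
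$$
\widehat y_t=x_t^\top w,\qquad w=D(XD)^\dagger y,\qquad D=\operatorname{diag}(p),
$$
where $\dagger$ is the Moore–Penrose inverse. In the first round, $\widehat y_1=0$. With $X_i$ denoting column $i$, the three rules are:

1. **Univariate:** $p_i=X_i^\top y/\|X_i\|_2^2$, and $p_i=0$ if $X_i=0$.
2. **Pearson:** $p_i$ is the empirical correlation of $X_i$ and $y$.
3. **Multivariate:** $p=X^\dagger y$.

A *finite totalization* of the Pearson rule replaces each undefined correlation by an arbitrary real number determined by the past. The clipped regret is
$$
\mathcal R_T^{\rm clip}=\sum_{t=1}^T\bigl(\operatorname{clip}(\widehat y_t)-y_t\bigr)^2,
$$
where $\operatorname{clip}$ is the projection onto $[-1,1]$.

## 3 A four-wise orthogonality obstruction

Call $h_1,\dots,h_q\in\{\pm1\}^N$ *four-wise orthogonal* if
$$
\sum_{i=1}^N h_{a,i}\,h_{b,i}\,h_{c,i}\,h_{r,i}=0
\qquad\text{whenever } r\notin\{a,b,c\}.
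\tag{1}
$$
The indices $a,b,c$ may coincide. Taking $a=b=c$ shows that the vectors are pairwise orthogonal.

**Proposition 1 (Zero prediction).** *Let $h_1,\dots,h_q\in\{\pm1\}^N$ be four-wise orthogonal, each with first coordinate $1$. Pad them with zeros to any length $d\ge N$. On the examples*
$$
(h_1,1),\ (-h_1,-1),\ \dots,\ (h_q,1),\ (-h_q,-1),
\tag{2}
$$
*all three rules predict $0$ in every odd round, under every finite totalization.*

**Proof.** The first prediction is zero. Suppose that $s$ pairs have been seen, where $1\le s<q$, and put $g=h_1+\dots+h_s$.

For $i\le N$, the vectors $X_i$ and $y$ have mean zero, squared norm $2s$, and inner product $2g_i$. So the univariate and Pearson primes are both defined and equal $g_i/s$. The vector $g/N$ lies in the row space of $X$, and it fits every past label by pairwise orthogonality. It is therefore the multivariate prime $X^\dagger y$. Thus, for each rule, there is a scalar $\gamma$ with $p_i=\gamma g_i$ for all $i\le N$.

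Since $(XD)^\dagger y$ lies in the row space of $XD$, we have $w=\sum_{c\le s}\beta_cD^2h_c$ for some reals $\beta_c$. The next input $h_{s+1}$ vanishes beyond coordinate $N$, so expanding $g_i^2$ and applying (1) gives
$$
h_{s+1}^\top w
=\gamma^2\sum_{c\le s}\beta_c\sum_{i=1}^N g_i^2\,h_{c,i}\,h_{s+1,i}
=\gamma^2\sum_{a,b,c\le s}\beta_c\sum_{i=1}^N h_{a,i}\,h_{b,i}\,h_{c,i}\,h_{s+1,i}
=0.\qquad\blacksquare
$$

## 4 A finite-field instantiation of the obstruction

The vectors we need come from the classical BCH-code construction of four-wise independent signs (Alon, Babai, and Itai, 1986). We include the proof.

**Lemma 2 (Four-wise orthogonal rows).** *For every power of two $q$, there are $q$ four-wise orthogonal vectors in $\{\pm1\}^{q^2}$, each with first coordinate $1$.*

**Proof.** For $q=1$, take the vector $(1)$. Otherwise let $F$ be the field with $q=2^\nu$ elements, and identify $F\times F$ with $\mathbb F_2^{2\nu}$ as an $\mathbb F_2$-vector space. Index the vectors by $a\in F$ and the coordinates by $i\in\mathbb F_2^{2\nu}$, with $i=0$ first. Set
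$$
h_{a,i}=(-1)^{i\cdot v_a},\qquad v_a=(a,a^3).
$$
The sum in (1) is $\sum_i(-1)^{i\cdot(v_a+v_b+v_c+v_r)}$, which vanishes unless $v_a+v_b+v_c+v_r=0$. In that case $r=a+b+c$ and, in characteristic two,
$$
0=(a+b+c)^3+a^3+b^3+c^3=(b+c)(c+a)(a+b)=(r+a)(r+b)(r+c).
$$
Hence $r\in\{a,b,c\}$. $\blacksquare$

**Theorem 3 (Sparse-regret lower bound).** *For every $d\ge1$, there is a fixed sequence $x_1,x_2,\ldots\in\{-1,0,1\}^d$ with labels $y_t=x_{t,1}$ on which*
$$
\mathcal R_T^{\rm clip}\ge\tfrac12\min\{T,\sqrt d\}\qquad\text{for all }T\ge1,
$$
*simultaneously for the univariate rule, the multivariate rule, and every finite totalization of the Pearson rule.*

**Proof.** Let $q$ be the power of two with $\sqrt d/2<q\le\sqrt d$. Play (2) with the vectors of Lemma 2, followed by zero examples. By Proposition 1, at least $\min\{\lceil T/2\rceil,q\}$ of the first $T$ rounds have prediction $0$ and label $1$. $\blacksquare$

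This contains the main theorem of Xu et al. (2026, Section 4, "Sparse-regret separation at unit power"). Their statement has constant $1/15$, allows the sequence to depend on the rule and the horizon, and assumes $d\ge5$ and, for Pearson priming, $T\ge4$.

**Corollary 4 (No sparse-logarithmic guarantee).** *None of the three rules, with or without clipping, has regret $O(k\log(ed/k))$ uniformly over bounded sequences whose labels are the average of $k$ fixed features.*

Indeed, for $k=1$ and $d=T^2$, the zero predictions cost at least $T/2$, while the proposed bound is $O(\log T)$. Since all three rules predict zero in the same rounds, switching among them or averaging them does not help.

## 5 Powers and iteration raise the degree

Proposition 1 uses only one property of the second fit, namely that it lies in the row space of $XD$. The ridge solution $(XD)^\top(XD^2X^\top+\lambda I)^{-1}y$ has this property too. Theorem 3 therefore holds, on the same sequence, for every ridge schedule, even if $\lambda$ is random or depends on the current input.

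Raising the primes to an integer power, or priming repeatedly, replaces the cubic by a polynomial of higher degree. Fix integers $\alpha,L\ge1$. An *$(\alpha,L)$-priming learner* starts each round from one of the three primes, $w^{(0)}=p$, and computes
$$
D_\ell=\operatorname{diag}\bigl(|w^{(\ell-1)}_i|^\alpha\bigr),\qquad w^{(\ell)}=D_\ell z^{(\ell)}\qquad(\ell=1,\dots,L).
$$
Here $z^{(\ell)}$ is any vector in the row space of $XD_\ell$, such as the minimum-norm or ridge fit. The prediction is $x_t^\top w^{(L)}$.

**Theorem 5 (Powered and iterated priming).** *Let $n_0=1$, $n_\ell=2\alpha n_{\ell-1}+1$, and $m=(n_L+1)/2$. For every $d\ge1$, there is a fixed sequence in $\{-1,0,1\}^d$ with $y_t=x_{t,1}$ on which every $(\alpha,L)$-priming learner has*
$$
\mathcal R_T^{\rm clip}\ge\tfrac12\min\{T,d^{1/m}\}\qquad\text{for all }T\ge1.
$$

Appendix A gives the proof. For one refit, $m=\alpha+1$, so regret is linear in dimension $T^{\alpha+1}$. The shared sequence of Xu et al. uses dimension of order $T^{2\alpha}$, and also covers noninteger $\alpha$. For $L$ refits at unit power, $m=2^L$, so no fixed number of repetitions gives sparse-logarithmic regret.

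## 6 Related work

Warmuth and Amid (2023) introduced the three rules and posed the regret question. The lower bound is due to Xu et al. (2026), whose proof is the only earlier one we know. We take from them the device of following each example by its negative, and the observation that the three primes are proportional on paired Hadamard histories. They also use the row-space form of the refit, as the first step toward their target-mass identity. Our contribution is to read that form as a cubic and choose inputs orthogonal to it. This replaces their target-mass identity, nuisance-cost bounds, two-sign clipping lemma, and recursive choice of signs.

**Span lower bounds.** Using Hadamard rows against learners whose weights lie in the span of the past inputs is classical (Kivinen and Warmuth, 1997; Kivinen, Warmuth, and Auer, 1997). Warmuth and Vishwanathan (2005) extend such bounds to arbitrary fixed feature embeddings. Priming changes its embedding with the data, so those results do not apply directly. Proposition 1 is a degree-three version of the basic span argument.

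**Codes and limited independence.** Lemma 2 and its higher-order form in Appendix A are not new. The vectors $(a,a^3,\dots)$ with $a\neq0$ are the parity-check columns of binary BCH codes (Hocquenghem, 1959; Bose and Ray-Chaudhuri, 1960). The set $\{(a,a^3)\}$ is a standard binary Sidon set (Lindström, 1969). Alon et al. (1986) used these codes to build small sample spaces with limited independence.

## 7 Scope and limitations

By separate constructions, Xu et al. also obtain $\Omega(\min\{T,d\})$ bounds for the univariate and Pearson rules, and lower bounds for inputs of Euclidean norm at most one. We do not reprove those results. Our argument needs the weights to be polynomial in the past inputs, so it does not cover arbitrary real powers.

Proposition 1 cannot give more than order $\sqrt d$. Under (1), the coordinatewise products of two distinct vectors are pairwise orthogonal, which forces $\binom q2\le N$. We do not determine the worst-case regret of multivariate priming, which for long horizons lies between orders $\sqrt d$ and $d$.

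## 8 Conclusion

Ordinary least squares predicts zero on a new input orthogonal to the past inputs. On paired Hadamard histories, priming predicts zero on a new input orthogonal to their triple products. Dimension $d$ has room for order $\sqrt d$ such inputs, which gives the lower bound for all three rules at once.

## Appendix A. Proof of the bound for powered and iterated priming

Write $n=n_L=2m-1$. Let $q$ be the power of two with $d^{1/m}/2<q\le d^{1/m}$, and put $N=q^m$. The first prediction is always zero, so if $q=1$, the example $(e_1,1)$ followed by zero examples suffices. Otherwise define $h_a\in\{\pm1\}^N$ as in Lemma 2, now with
$$
v_a=(a,a^3,\dots,a^n)\in F^m.
$$

**Orthogonality.** We claim that $h_r$ is orthogonal to the coordinatewise product of $h_{a_1},\dots,h_{a_n}$ unless $r\in\{a_1,\dots,a_n\}$. A nonzero inner product forces $v_r=\sum_jv_{a_j}$, that is,
$$
r^k=\sum_{j=1}^n a_j^k
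$$
for every odd $k\le n$. Repeated squaring extends this to all $1\le k\le n$, and it holds for $k=0$ because $n$ is odd. By linearity, $f(r)=\sum_jf(a_j)$ for every polynomial $f$ over $F$ of degree at most $n$. Taking $f(z)=\prod_j(z-a_j)$ gives $f(r)=0$, which proves the claim. Taking all $a_j$ equal shows that the $h_a$ are pairwise orthogonal.

**Degree count.** Number the vectors $h_1,\dots,h_q$, pad them to length $d$, and play (2) followed by zero examples. Suppose that $s$ pairs have been seen, where $1\le s<q$. Only the first $N$ coordinates affect the prediction, so we restrict all vectors to them. Let $V_k$ be the span of the coordinatewise products of $k$ vectors from $h_1,\dots,h_s$, with repetition allowed.

The computation of the primes in Proposition 1 used only pairwise orthogonality, so $w^{(0)}\in V_1$. Each refit has the form
$$
w^{(\ell)}_i=\bigl(w^{(\ell-1)}_i\bigr)^{2\alpha}\sum_{c\le s}\beta^{(\ell)}_c h_{c,i},
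$$
so $w^{(\ell)}\in V_{n_\ell}$ by induction. The claim now gives $h_{s+1}^\top w^{(L)}=0$. Hence at least $\min\{\lceil T/2\rceil,q\}\ge\frac12\min\{T,d^{1/m}\}$ of the first $T$ rounds have loss one. $\blacksquare$
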